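# BEYOND THE SINGLE HIERARCHY: THREE CONFUSABILITY THRESHOLDS FOR GROUP DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group detection by graph coarsening judges a target subspace by two quantities, capture and confusability. On a regular graph, the existing recovery guarantee for a group of $s\le N/2$ nodes requires capture $1-O(1/s)$ and confusability $O(1/s)$. We determine how far the second requirement can be relaxed by any detector that sees only the graph and the target. For fixed positive screening, there are three thresholds, each sharp up to constant factors. A hierarchy tolerates confusability of order $1/s$. A candidate list of length proportional to the target dimension $q$ tolerates $s^{-1/2}$. A list of length proportional to the number of nodes $N$ tolerates $s^{-1/3}$. The lower bounds are explicit and hold even for perfect capture and approximate detection. The upper bounds are information-theoretic and hold on every connected weighted graph, with $s$ bounding group volume in units of the minimum degree. For a small constant $c$, at most $\min\{N,\,O((1+\chi^2s)q)\}$ groups have capture at least $1-c/s$ and confusability at most $\chi\le cs^{-1/3}$.

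## 1 INTRODUCTION

A coarsening algorithm merges nodes while preserving a target subspace of graph signals (Loukas, 2019). Anonymous (2027) turns this procedure into a detector by learning a target under which groups of interest become supernodes. The analysis rests on two quantities. *Capture* measures how much of a group's indicator lies in the target. *Confusability* measures how strongly the target distinguishes the group's members from one another. Theorem 11 of that paper gives exact recovery when both are close to ideal.

The required accuracy increases with the size of the group. On a regular graph, the theorem applies to a small group of $s$ nodes only if its confusability is $O(1/s)$. This restriction could come from the proof, from greedy merging, or from the decision to return a hierarchy.

We separate these possibilities by asking how many groups can look equally good under one target. A guarantee stated through size, capture and confusability applies to all such groups at once, so the detector's output must have room for all of them. Our main contributions are:

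- **A limit for every coarsener.** The order $1/s$ cannot be improved by any method that returns a hierarchy, even with perfect capture on bounded-degree graphs.
- **Two further thresholds.** For capture at least $1-c/s$, lists of $O(q)$ and $O(N)$ overlapping candidates tolerate confusability of order $s^{-1/2}$ and $s^{-1/3}$, and no more. The lists are obtained by exhaustive search.
- **A change of growth law.** For such capture and $\chi\le cs^{-1/3}$, an average node lies in $O(1+\chi s+\chi^3s^2)$ qualifying groups. The term $\chi^3s^2$ is necessary: a construction from Wronskians attains it at $\chi\asymp s^{-2/5},s^{-3/7},s^{-4/9},\dots$
- **Failure of polynomial lists.** There are instances with perfect capture and vanishing confusability that require superpolynomially many candidates.

## 2 RELATED WORK

**Coarsening and group detection.** The closest result is the recovery theorem of Anonymous (2027), whose definitions we adopt. Theorem 5 of that paper also bounds from below the approximation error of contracting a confusable group. Our lower bounds concern identifiability, so they apply to detectors that ignore approximation error altogether.

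**Lists and trees of clusters.** The idea of measuring a clustering assumption by the tree or list needed to contain every consistent answer is due to Balcan et al. (2008). Arora et al. (2012) list overlapping communities under assumptions on density and overlap. Diakonikolas et al. (2023) handle non-identifiability in bounded-covariance mixtures by returning refinements. We assume neither bounded overlap nor separated means, and derive the amount of overlap from the target.

**Counting structured sets.** Johnson's (1962) second-moment argument counts sets with small intersections. In our setting, intersection sizes alone give no polynomial bound. Our proof uses a third moment, in the spirit of the Krein conditions (Cameron et al., 1978), but without an association scheme. Rescaling before a moment estimate follows Barak et al. (2011), and the rescaling we use is from Cohen et al. (2015).

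**Finite-field constructions.** Fickus et al. (2018) study the regular simplices in an equiangular tight frame, which are highly symmetric analogues of our groups. Fickus & Lake (2023) identify one such family with affine Lagrangian subspaces, a close relative of our alternating-matrix example. We also use the forms of Delsarte & Goethals (1975) and the classical finiteness of the Wronski map (see Goldberg, 1991). What is new is that these objects are extremal for a bound valid on arbitrary graphs and targets.

## 3 PRELIMINARIES AND PAPER ROADMAP

**Graph and screened geometry.** Let $G$ be a connected undirected graph with node set $V$, $|V|=N$, and weights $W_{ij}\ge0$. Write $d_i=1+\sum_jW_{ij}$ and $\pi_i=d_i/d_{\min}\ge1$. We measure volume in units of the minimum degree, $\operatorname{vol}(S)=\sum_{i\in S}\pi_i$, so that $\operatorname{vol}(S)=|S|$ on a regular graph. Fix a screening parameter $\tau>0$ and set

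$$\Gamma=1+2/\tau,\qquad c=2^{-17}\Gamma^{-3}.$$

Implied constants may depend on $\tau$. For signals $f,g\in\mathbb R^V$, let $\|f\|_\pi^2=\sum_i\pi_if_i^2$ and

$$E(f,g)=\sum_i\pi_if_ig_i+\frac1{\tau d_{\min}}\sum_{\{i,j\}}W_{ij}(f_i-f_j)(g_i-g_j).$$

Up to a scalar, this is the screened inner product of Anonymous (2027), in the coordinates $f_i=x_i/\sqrt{d_i}$. We write $E(f)=E(f,f)$, and similarly for other forms. Then

$$\|f\|_\pi^2\le E(f)\le\Gamma\|f\|_\pi^2.\tag{1}$$

**Capture and confusability.** Let $\mathcal R\subseteq\mathbb R^V$ be a target of dimension $q\ge1$, with $E$-orthogonal projector $Q$. Write $\bar f$ for $f$ minus its $\pi$-weighted mean. A *group* is a nonempty connected proper subset $S\subset V$. A *fluctuation* of $S$ is a signal $w$ supported on $S$ with $\sum_i\pi_iw_i=0$. Capture and confusability are

$$C_{\mathcal R}(S)=\frac{E(Q\bar{\mathbf 1}_S)}{E(\bar{\mathbf 1}_S)},\qquad \chi_{\mathcal R}(S)=\max_{w}\frac{E(Qw)}{E(w)}.$$

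The maximum is over nonzero fluctuations, and is zero for a singleton.

**Definition 1.** For $s\ge1$ and $\chi\ge0$, a group is *$(s,\chi)$-admissible* if

$$\operatorname{vol}(S)\le s,\qquad C_{\mathcal R}(S)\ge1-c/s,\qquad\chi_{\mathcal R}(S)\le\chi.$$

For comparison, on a regular graph with $|S|=s\le N/2$, the hypothesis of Theorem 11 of Anonymous (2027) forces

$$1-C_{\mathcal R}(S)<\Gamma/s\qquad\text{and}\qquad\chi_{\mathcal R}(S)<\Gamma/s\tag{2}$$

(App. C). Admissibility keeps the order of the first requirement and frees the second.

**Detectors.** A *detector* receives $G$, $\mathcal R$ and the parameters $\tau,s,\chi$, and returns a collection of node sets. It may use randomness and unlimited computation. The collection is a *hierarchy* if any two of its sets are nested or disjoint. This includes the blocks at all levels of any agglomerative coarsening. A set $B$ *detects* $S$ if precision and recall both exceed one half, that is, $|B\cap S|>\frac12\max\{|B|,|S|\}$.

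**Paper roadmap.** Sec. 4 constructs targets with many admissible groups. Sec. 5 bounds their number for every target. Sec. 6 combines the two into the three thresholds.

## 4 TARGETS WITH MANY ADMISSIBLE GROUPS

**Theorem 2.** *Let $p\ge23$ be prime. For each row below, with integer parameters, there are a connected regular unweighted graph, a target, and a family $\mathcal A$ of $s$-node groups with the following properties. Every group has capture one and confusability at most $\chi$, and distinct groups share at most $s/20$ nodes.*

| | Parameters | $s$ | $\chi$ | Number of groups |
|---|---|---|---|---|
| (a) | $D\ge2$ | any $s\ge20$ | $\Gamma(D-1)/s$ | $DN/s$ |
| (b) | $m\ge2$ | $p^{2m}$ | $\Gamma p^2/s^{1/2}$ | at least $pq$ |
| (c) | $D\ge1$ | $p^3$ | $2\Gamma D/s^{1/3}$ | $DN$ |
| (d) | $2\le k<p-1$ | $p^{2k+1}$ | $\Gamma\,2^{(k+2)^2}p^{-k}$ | $p^{k+2}N/s\ \ge\ pq$ |
| (e) | $n\ge3$ | $p^n$ | $\Gamma/p$ | $N^{(n+1)/4}$ |

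*In row (a), the graph has degree $2D$.*

Row (a) is a discrete torus whose groups are its axis-parallel cycles. For $D=2$, a row and a column of the torus cannot both be blocks of a hierarchy. Exact recovery by coarsening therefore already fails at confusability $\Gamma/s$. The other rows use graphs of affine maps over $\mathbb F_p$. Their indicators satisfy many linear relations, so the groups can greatly outnumber the dimensions of the target.

Because the overlaps are small, approximate detection does not avoid the obstruction.

**Lemma 3.** *Let $\mathcal A$ consist of $s$-sets with pairwise intersections of size at most $s/20$. A list of $L$ sets detects at most $4L$ members of $\mathcal A$. A hierarchy detects at most $8N/s$ members.*

The true groups need not overlap for these bounds to apply. It suffices to draw one true group uniformly from $\mathcal A$, since the detector's input does not depend on the draw. Proofs are in App. A.

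## 5 COUNTING ADMISSIBLE GROUPS

We now allow arbitrary graphs and targets. Low confusability first limits pairwise overlap.

**Lemma 4.** *Distinct $(s,\chi)$-admissible groups $S,T$ satisfy*

$$\operatorname{vol}(S\cap T)\le8\Gamma\chi\min\{\operatorname{vol}(S),\operatorname{vol}(T)\}.$$

*In particular, they are disjoint if $8\Gamma\chi s<1$.*

For larger $\chi$, this lemma alone is too weak to count groups. For prime $s$, the graphs of polynomials of degree at most $k<s$ form $s^{k+1}$ sets on $s^2$ nodes, with intersections of size at most $k$. Sharing one target is much more restrictive.

**Theorem 5.** *Let $\chi\le cs^{-1/3}$, and let $\mathcal A$ be the family of all $(s,\chi)$-admissible groups. Then*

$$\frac{1}{\operatorname{vol}(V)}\sum_{S\in\mathcal A}\operatorname{vol}(S)=O(1+\chi s+\chi^3s^2),\tag{3}$$

$$|\mathcal A|=O\big((1+\chi^2s)\,q\big),\tag{4}$$

$$|\mathcal A|\le N.\tag{5}$$

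*Moreover, one can choose a different seed node inside each group of $\mathcal A$.*

**Proof idea.** We compare two matrix-valued signals. The first is a combination of group indicators, so the target retains it. Every entry of the second is supported on an intersection of two groups, so the target nearly suppresses it. If the groups greatly outnumber the dimensions they occupy, the two signals are too strongly correlated for both statements to hold. The proof is in App. B.

**Tightness.** For integer $s\ge20$ and $\Gamma/s\le\chi\le s^{-1/2}$, row (a) with $D=\lfloor\chi s/\Gamma\rfloor+1$ attains the order of Eq. 3. For fixed $k\ge2$ and $p\to\infty$, row (d) has

$$\chi\asymp s^{-k/(2k+1)},\qquad\chi^2s\asymp p,\qquad\chi^3s^2\asymp p^{k+2}.$$

It lies in the range of Theorem 5 and attains both Eq. 3 and Eq. 4, up to constants depending on $k$ and $\tau$. Thus the linear growth in $\chi s$ ends at the exponent $1/2$.

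**The capture requirement.** The order $1/s$ in Definition 1 is also necessary for Eq. 5. On the complete graph with $N=2s+4$, take $|B|=s+2$ and $\mathcal R=\operatorname{span}\{\bar{\mathbf 1}_B\}$. Here $E$ is proportional to the Euclidean form on centered signals. Every $s$-subset of $B$ therefore has confusability zero and capture $s/(s+4)$. There are $\binom{s+2}{2}>N$ such subsets when $s\ge4$.

## 6 THRESHOLDS FOR GROUP DETECTION

**Corollary 6.** *Fix $\tau>0$, and consider the following output formats.*

| Exponent $\gamma$ | Sufficient output | Insufficient output |
|---|---|---|
| $1$ | one partition into connected blocks | any hierarchy |
| $1/2$ | $O(q)$ sets | any list of at most $Lq$ sets |
| $1/3$ | at most $N$ sets | any list of at most $LN$ sets |

*(i) If $\chi\le cs^{-\gamma}$, some detector with the sufficient output returns every $(s,\chi)$-admissible group exactly.*

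*(ii) For all $L\ge1$ and $\delta>0$, there is a constant $b$ such that the following holds for infinitely many $s$. There are a graph and a target on which every detector with the insufficient output detects some $s$-node group, of capture one and confusability at most $bs^{-\gamma}$, with probability at most $\delta$.*

*Proof.* For (i), enumerate the admissible groups and apply Lemma 4, Eq. 4 or Eq. 5. When $\gamma=1$, add singletons to complete the partition. For (ii), use rows (a), (b) and (c) of Theorem 2. By Lemma 3, the fraction of groups detected is at most $8/D$, $4L/p$ and $4L/D$, respectively. Fix $D$ or $p$ to make this at most $\delta$, and let $s$ grow. Some group is then detected with probability at most $\delta$. ∎

Letting both $p$ and $n$ grow in row (e) shows that perfect capture and vanishing confusability do not guarantee detection by any list of polynomial length.

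**Conclusion.** No merge rule can improve the order $1/s$ in a worst-case guarantee based on size, capture and confusability. Overlapping outputs can, reaching $s^{-1/3}$ with one candidate per node. Our lower bounds concern worst-case targets, and we do not claim that a particular learning procedure produces them. We leave open whether the lists can be computed in polynomial time, and whether Eq. 3 is tight between the exponents $k/(2k+1)$. The formula cannot extend to $\chi\asymp s^{-1/4}$, since row (e) with $n=4$ exceeds it by a factor of order $p$.

## A PROOFS FOR SECTION 4 (CONSTRUCTIONS)

### A.1 From set systems to graphs

A *base system* consists of a finite set $V_0$, a family $\mathcal A_0$ of $s$-subsets covering it, with $s\ge2$, and a subspace $\mathcal R_0\subseteq\mathbb R^{V_0}$ containing the constants and all their indicators. Let $Q_0$ be the Euclidean projector onto $\mathcal R_0$. The system has *level* $\chi_0$ if $\|Q_0w\|_2^2\le\chi_0\|w\|_2^2$ for every zero-sum $w$ supported on a member of $\mathcal A_0$.

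Call a connected regular unweighted graph $G_0$ on $V_0$ *compatible* if its adjacency matrix preserves $\mathcal R_0$ and every member of $\mathcal A_0$ is connected in it. The complete graph is always compatible.

**Lemma 7.** *Let $G$ be the $D$-th Cartesian power of a compatible graph, with $N=|V_0|^D>s$. Place a copy of $\mathcal A_0$ on every axis-parallel copy of $V_0$. There is a target under which all $D|\mathcal A_0|N/|V_0|$ resulting groups have capture one and confusability at most*

$$\Gamma\big(D\chi_0+(D-1)/s\big).$$

*For $D=1$, the target is $\mathcal R_0$.*

*Proof.* Let $\mathcal R$ be the Euclidean orthogonal complement of $(\mathcal R_0^\perp)^{\otimes D}$. It contains the constants and all group indicators, so every capture is one. It is invariant under the adjacency matrix of $G$, so its Euclidean projector is also its screened projector $Q$. Let $Q^{(j)}$ apply $Q_0$ in coordinate $j$. These projectors commute, and hence

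$$Q=I-\prod_{j=1}^D(I-Q^{(j)})\preceq\sum_{j=1}^DQ^{(j)}.$$

For $i\in S\in\mathcal A_0$, write the coordinate vector as $e_i=w+\mathbf 1_S/s$. The vectors $Q_0w$ and $\mathbf 1_S$ are orthogonal, so $(Q_0)_{ii}\le\chi_0+1/s$.

Now let $w$ be a fluctuation of a group along axis $j$. Then $w^\top Q^{(j)}w\le\chi_0\|w\|_2^2$. For each other axis, the corresponding quadratic form equals $\|w\|_2^2$ times a diagonal entry of $Q_0$. Thus $\|Qw\|_2^2\le(D\chi_0+(D-1)/s)\|w\|_2^2$. Eq. 1 completes the proof. ∎

### A.2 Base systems from matrix spaces

**Lemma 8.** *Let $\mathcal M$ be a linear space of $n\times m$ matrices over $\mathbb F_p$, and write $\mathcal Mx=\{Mx:M\in\mathcal M\}$. There is a base system with*

$$|V_0|=p^{n+m},\qquad s=p^n,\qquad|\mathcal A_0|=p^m|\mathcal M|,\qquad\dim\mathcal R_0=\sum_{x\in\mathbb F_p^m}|\mathcal Mx|.$$

*Its distinct members share at most $s/p$ points, and it has level*

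$$\chi_0=p^{-m}\max_{\xi\ne0}\#\{x:\xi\in\mathcal Mx\}.$$

*Proof.* Take $V_0=\mathbb F_p^n\times\mathbb F_p^m$ and the sets

$$S_{M,v}=\{(a,M^\top a+v):a\in\mathbb F_p^n\},\qquad M\in\mathcal M,\ v\in\mathbb F_p^m.$$

Distinct affine maps agree on at most $p^{n-1}$ points, which gives the overlap bound.

Let $\mathrm e(\cdot)$ be a nontrivial additive character of $\mathbb F_p$. The characters

$$\psi_{x,\xi}(a,b)=\mathrm e(x\cdot b-\xi\cdot a),\qquad\xi\in\mathcal Mx,$$

are orthogonal, include the constant one, and are closed under conjugation. Let $\mathcal R_0$ consist of the real functions in their span. It has the stated dimension and contains

$$\mathbf 1_{S_{M,v}}=p^{-m}\sum_x\mathrm e(-x\cdot v)\,\psi_{x,Mx}.$$

Let $w$ have zero sum and be supported on $S_{M,v}$. Put $f(a)=w(a,M^\top a+v)$ and $\hat f(\zeta)=\sum_af(a)\mathrm e(\zeta\cdot a)$. Then $|\langle w,\psi_{x,\xi}\rangle|=|\hat f(Mx-\xi)|$. As $\xi$ ranges over $\mathcal Mx$, so does $Mx-\xi$. Since $\hat f(0)=0$, Parseval's identity gives

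$$\|Q_0w\|_2^2=p^{-n-m}\sum_x\sum_{\zeta\in\mathcal Mx}|\hat f(\zeta)|^2\le\chi_0\,p^{-n}\sum_\zeta|\hat f(\zeta)|^2=\chi_0\|w\|_2^2.\qquad∎$$

### A.3 Proof of Theorem 2

We apply Lemma 7 in every row, with $G_0$ complete except in row (a). Groups on different axis-parallel copies share at most one node. Distinct groups on the same copy share at most $s/p$. Both bounds are at most $s/20$.

**Row (a).** Let $G_0$ be the cycle on $s$ nodes, $\mathcal A_0=\{V_0\}$, and $\mathcal R_0$ the constants. This system has level zero.

**Rows (c) and (e).** Let $\mathcal M$ consist of all alternating $n\times n$ matrices. If $\xi\in\mathcal Mx$, then $\xi\cdot x=0$, so $\chi_0\le1/p$. Moreover,

$$|\mathcal A_0|=p^{n(n+1)/2}=|V_0|^{(n+1)/4}.$$

Taking $D=1$ gives row (e). Taking $n=3$ and arbitrary $D$ gives row (c).

**A count for the remaining rows.** We take $D=1$ and $\mathcal M=\{M_z:z\in\mathbb F_p^m\}$, where $z\mapsto M_z$ is linear and injective and $M_xx=0$ for all $x$. Then $|\mathcal Mx|\le p^{m-1}$ for every $x$. Lemma 8 gives

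$$q\le p^{2m-1},\qquad|\mathcal A|=p^{2m}=p^mN/s\ge pq.\tag{6}$$

**Row (b).** Identify $\mathbb F_p^m$ with $\mathbb F_{p^m}$, take $n=2m$, and set

$$M_zx=\big(xz^p-x^pz,\ \ xz^{p^2}-x^{p^2}z\big).$$

The first coordinate is nonzero when $x,z$ are independent over $\mathbb F_p$, so $z\mapsto M_z$ is injective. If $M_zx=(\xi_1,\xi_2)$, direct expansion gives

$$\xi_1x^{p^2}-\xi_2x^p+\xi_1^p\,x=0.$$

For $\xi\ne0$, this equation has at most $p^2$ solutions $x$. Hence $\chi_0\le p^{2-m}=p^2/\sqrt s$, and Eq. 6 gives the row.

**Row (d).** Let $m=k+2$, and identify $\mathbb F_p^m$ with the polynomials of degree at most $k+1$. Let $M_zx=xz'-x'z$ be the Wronskian. Its coefficient of degree $2k+1$ cancels, so we may take $n=2k+1$.

Work over the algebraic closure of $\mathbb F_p$. Every two-dimensional space of such polynomials has a monic basis with degrees $d<d'\le k+1<p$. The Wronskian of this basis has leading coefficient $d'-d\ne0$. Thus independent polynomials have nonzero Wronskian, and in particular $z\mapsto M_z$ is injective.

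Let $\Omega$ be the linear map on the exterior square that sends $x\wedge z$ to $xz'-x'z$. Fix $\xi\ne0$ in its image. The planes with Wronskian proportional to $\xi$ form the intersection of the Grassmannian with the projective space $\mathbb P(\Omega^{-1}\langle\xi\rangle)$. By the previous paragraph, this intersection misses the hyperplane $\mathbb P(\ker\Omega)$ of that space. A projective variety of positive dimension meets every hyperplane, so the intersection is finite.

The intersection is cut out by the Plücker quadrics. By Bézout's inequality, a finite subset of $\mathbb P^r$ cut out by quadrics has at most $2^r$ points. There are therefore at most $2^{m^2}$ such planes. Every $x$ with $\xi\in\mathcal Mx$ lies in one of them that is defined over $\mathbb F_p$, and each of those has $p^2$ vectors over $\mathbb F_p$. Hence $\chi_0\le2^{m^2}p^{2-m}$, and Eq. 6 gives the row. ∎

### A.4 Proof of Lemma 3

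A set that detects a member of $\mathcal A$ has size strictly between $s/2$ and $2s$. It cannot contain more than half of each of five members, since inclusion–exclusion would make its size exceed $5s/2-10s/20=2s$. This proves the bound for lists.

In a hierarchy, consider the inclusion-maximal sets among those that detect some member. They are disjoint, so there are at most $2N/s$ of them. Every detected member has more than half of its nodes in one of them, and each accounts for at most four members. ∎

## B PROOFS FOR SECTION 5 (COUNTING)

### B.1 The retained energy

Define the symmetric form

$$K(f,g)=E(Q\bar f,Q\bar g)+E(f-\bar f,\,g-\bar g).$$

Constants are $E$-orthogonal to centered signals, so $(E-K)(f)=E((I-Q)\bar f)$. Thus $K$ and $E-K$ are positive semidefinite, and $K$ has rank at most $q+1$. For an admissible group $S$ and a fluctuation $w$ of $S$, Eq. 1 gives

$$K(w)\le\Gamma\chi\|w\|_\pi^2,\qquad(E-K)(\mathbf 1_S)\le c\Gamma\operatorname{vol}(S)/s\le c\Gamma.\tag{7}$$

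Let $g$ be supported on $A\subseteq S$, and write $g=w+\mu\mathbf 1_S$ with $w$ a fluctuation. Then $\|w\|_\pi\le\|g\|_\pi$. By Cauchy–Schwarz, $\|\mu\mathbf 1_S\|_\pi^2\le\|g\|_\pi^2\operatorname{vol}(A)/\operatorname{vol}(S)$. Therefore

$$K(g)\le2\Gamma\Big(\chi+\frac{\operatorname{vol}(A)}{\operatorname{vol}(S)}\Big)\|g\|_\pi^2.\tag{8}$$

Define the *leverage* of node $i$ by $\ell_i=K(e_i)/\pi_i$, and put $\ell(U)=\sum_{i\in U}\ell_i$. The total leverage is the trace of $K$ relative to $\|\cdot\|_\pi^2$, so

$$\ell(V)\le\Gamma(q+1).\tag{9}$$

Every admissible group has $\ell(S)>0$, because $K(\mathbf 1_S)\ge1-c\Gamma>0$.

### B.2 Proof of Lemma 4

Suppose $a=\operatorname{vol}(S\cap T)>0$. Order the groups so that $\alpha=a/\operatorname{vol}(S)\ge\beta=a/\operatorname{vol}(T)$. Then $T\setminus S$ is nonempty, so $1-\beta\ge1/s$.

The signals $w_S=\mathbf 1_{S\cap T}-\alpha\mathbf 1_S$ and $w_T=\mathbf 1_{S\cap T}-\beta\mathbf 1_T$ are fluctuations of $S$ and $T$, with squared $\pi$-norms $a(1-\alpha)$ and $a(1-\beta)$. Put

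$$x=w_T-w_S=\alpha\mathbf 1_S-\beta\mathbf 1_T.$$

Applying Eq. 7 to these two expressions gives

$$K(x)\le4\Gamma\chi a(1-\beta),\qquad(E-K)(x)\le\frac{2c\Gamma}{s}a(\alpha+\beta)\le4c\Gamma a\alpha(1-\beta).$$

On the other hand,

$$E(x)\ge\|x\|_\pi^2=a(\alpha+\beta-2\alpha\beta)\ge a\alpha(1-\beta).$$

Hence $\alpha\le4\Gamma\chi+4c\Gamma\alpha$, so $\alpha\le8\Gamma\chi$. The disjointness claim follows because a nonempty set has volume at least one. ∎

Set $\epsilon=18\Gamma^2\chi$. Lemma 4 and Eq. 8 show that, for distinct admissible $S,T$,

$$\operatorname{vol}(S\cap T)\le\epsilon s,\qquad K(g)\le\epsilon\|g\|_\pi^2\quad\text{if }\operatorname{supp}g\subseteq S\cap T.\tag{10}$$

In particular, a node that lies in two admissible groups has $\ell_i\le\epsilon$.

### B.3 The third-moment inequality

We use the following published result.

**Lemma 9** (Cohen et al., 2015, Lemma 1). *For every real matrix of rank at most $r$ and every $\theta>0$, the rows can be multiplied by weights in $[0,1]$, at most $r/\theta$ of them different from one, so that the orthogonal projector onto the resulting column space has all diagonal entries at most $\theta$.*

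The original statement uses the number of columns in place of the rank. Passing to a basis of the column space gives this form.

**Proposition 10.** *Let $\chi\le cs^{-1/3}$ and $\rho_0=2^{11}\Gamma(1+\epsilon^2s)$. Every family $\mathcal B$ of admissible groups satisfies*

$$|\mathcal B|\le\rho_0\,\ell\Big(\bigcup_{S\in\mathcal B}S\Big).$$

*Proof.* The hypothesis gives

$$\epsilon s^{1/3}\le2^{-12}/\Gamma.\tag{11}$$

Choose a nonempty family $\mathcal B$ of admissible groups that maximizes $\rho=|\mathcal B|/t$, where $U$ is its union and $t=\ell(U)$. We must show that $\rho\le\rho_0$, and may assume that $\rho\ge256\Gamma$.

**Step 1: low-rank approximation.** On the signals supported on $U$, diagonalize $K$ in an $E$-orthonormal basis. The eigenvalues lie in $[0,1]$. Their sum is at most $t$, because $E\ge\|\cdot\|_\pi^2$. The eigenvectors with eigenvalue at least $1/2$ therefore span a space of dimension at most $2t$. Let $g_S$ be the $E$-orthogonal projection of $\mathbf 1_S$ onto this space. By Eq. 7,

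$$\|\mathbf 1_S-g_S\|_2^2\le E(\mathbf 1_S-g_S)\le2(E-K)(\mathbf 1_S)\le2c\Gamma.\tag{12}$$

**Step 2: reweighting.** Apply Lemma 9, with $\theta=8/\rho$, to the matrix with rows $g_S$, $S\in\mathcal B$. We obtain weights $\nu_S$, at most $2t/\theta=|\mathcal B|/4$ of them different from one. The resulting projector $P$ on $\mathbb R^{\mathcal B}$ satisfies

$$\operatorname{tr}P\le2t,\qquad P_{SS}\le\theta.$$

For $i\in U$, let $\phi_i=(\nu_S\mathbf 1_S(i))_{S\in\mathcal B}$. The range of $P$ contains $(\nu_Sg_S(i))_S$, so Eq. 12 gives

$$\sum_{i\in U}\|(I-P)\phi_i\|_2^2\le2c\Gamma|\mathcal B|.\tag{13}$$

Let $H=\{i\in U:\|\phi_i\|_2^2>\rho\ell_i/4\}$. The number of weight-one groups that meet $U\setminus H$ is at most

$$\sum_{i\in U\setminus H}\|\phi_i\|_2^2\le\rho t/4=|\mathcal B|/4.$$

At least half of the groups thus lie inside $H$. Maximality of $\rho$ gives $\ell(H)\ge t/2$.

For $i\in H$, put $y_i=\phi_i/\|\phi_i\|_2$ and $\eta_i=\|(I-P)y_i\|_2$. Eq. 13 gives $\sum_{i\in H}\ell_i\eta_i^2\le8c\Gamma t$. By Cauchy–Schwarz,

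$$\sum_{i\in H}\ell_i\eta_i\le t\sqrt{8c\Gamma}=\frac{t}{128\Gamma}.\tag{14}$$

**Step 3: two matrix-valued signals.** Let $\Delta_i$ be the diagonal part of $y_iy_i^\top$. Define $\mathcal B\times\mathcal B$ matrices

$$X(i)=P\operatorname{diag}\big(\mathbf 1_S(i)\big)_{S}\,P\quad(i\in V),\qquad Y(i)=\frac{\ell_i}{\pi_i}\big(y_iy_i^\top-\Delta_i\big)\quad(i\in H),$$

with $Y(i)=0$ outside $H$. Each entry of $X$ or $Y$ is a graph signal. Extend $K$ by $K(X,Y)=\sum_{S,T}K(X_{ST},Y_{ST})$. The extension is positive semidefinite.

We have $\|X(i)\|_F^2=\sum_{S,T\ni i}P_{ST}^2$. Also $\sum_SP_{SS}^2\le\theta\operatorname{tr}P$ and $\sum_{S,T}P_{ST}^2=\operatorname{tr}P$. Eqs. 1 and 10 give

$$K(X)\le\Gamma\sum_{S,T}P_{ST}^2\operatorname{vol}(S\cap T)\le2\Gamma s(\theta+\epsilon)t.\tag{15}$$

The diagonal entries of $Y$ vanish, and $Y_{ST}$ is supported on $S\cap T$. If $Y(i)\ne0$, then $i$ lies in two groups, so $\ell_i\le\epsilon$. Since $\|y_iy_i^\top-\Delta_i\|_F\le1$, Eq. 10 gives

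$$K(Y)\le\epsilon\sum_{i:\,Y(i)\ne0}\frac{\ell_i^2}{\pi_i}\le\epsilon^2t.\tag{16}$$

**Step 4: their correlation.** Let $\Lambda_i=\operatorname{diag}\big(K(\mathbf 1_S,e_i)/\pi_i\big)_S$. By bilinearity,

$$K(X,Y)=\sum_{i\in H}\ell_i\,\big\langle P\Lambda_iP,\ y_iy_i^\top-\Delta_i\big\rangle_F.$$

To estimate $\Lambda_i$, note that

$$\frac{E(\mathbf 1_S,e_i)}{\pi_i}=\mathbf 1_S(i)+\frac1{\tau d_i}\sum_jW_{ij}\big(\mathbf 1_S(i)-\mathbf 1_S(j)\big).$$

This has absolute value at most $\Gamma$, and it is at least one when $i\in S$. By Cauchy–Schwarz for $E-K$ and Eq. 7, replacing $E$ with $K$ changes it by at most $\sqrt{c\Gamma}\sqrt{\Gamma\pi_i}/\pi_i\le1/2$. The unit vector $y_i$ is supported on groups containing $i$, so

$$\|\Lambda_i\|_{\mathrm{op}}\le2\Gamma,\qquad y_i^\top\Lambda_iy_i\ge\tfrac12.$$

It follows that

$$y_i^\top P\Lambda_iPy_i=y_i^\top\Lambda_iy_i+(Py_i-y_i)^\top\Lambda_i(Py_i+y_i)\ge\tfrac12-4\Gamma\eta_i.$$

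Moreover, $|(P\Lambda_iP)_{SS}|\le2\Gamma P_{SS}\le2\Gamma\theta$, and $\Delta_i$ is nonnegative with trace one. Using $\ell(H)\ge t/2$, Eq. 14 and $2\Gamma\theta\le1/16$, we obtain

$$K(X,Y)\ge\sum_{i\in H}\ell_i\big(\tfrac12-4\Gamma\eta_i-2\Gamma\theta\big)\ge\frac t4-\frac t{32}-\frac t{16}\ge\frac t8.\tag{17}$$

**Step 5: comparison.** Substituting Eqs. 15–17 into $K(X,Y)^2\le K(X)K(Y)$ gives

$$\frac1{64}\le\frac{16\Gamma\epsilon^2s}{\rho}+2\Gamma\epsilon^3s.$$

By Eq. 11, the last term is at most $1/128$. Hence $\rho\le2^{11}\Gamma\epsilon^2s\le\rho_0$. ∎

### B.4 Proof of Theorem 5

Eq. 4 follows from Proposition 10 and Eq. 9.

For Eq. 3, let $U$ be the union of $\mathcal A$. For $i\in U$, let $v_i\le s$ be the largest volume of an admissible group containing $i$. Eq. 8 with $A=\{i\}$ gives

$$\ell_iv_i\le2\Gamma(\chi v_i+\pi_i)\le2\Gamma(1+\chi s)\pi_i.$$

Apply Proposition 10 to the groups of volume at least $v$, and integrate over $v>0$:

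$$\sum_{S\in\mathcal A}\operatorname{vol}(S)\le\rho_0\sum_{i\in U}\ell_iv_i\le2\Gamma\rho_0(1+\chi s)\operatorname{vol}(V).$$

Since $\chi\le1$, we have $(1+\chi^2s)(1+\chi s)\le2(1+\chi s+\chi^3s^2)$. This proves Eq. 3.

Finally, take any subfamily $\mathcal B\subseteq\mathcal A$. Let $U_1$ be the set of nodes that lie in exactly one of its groups, and $U_2$ the set of those that lie in at least two. At most $|U_1|$ groups meet $U_1$. The others lie inside $U_2$, where $\ell_i\le\epsilon$. By Proposition 10 and Eq. 11, their number is at most

$$\rho_0\epsilon|U_2|=2^{11}\Gamma(\epsilon+\epsilon^3s)|U_2|\le|U_2|.$$

Thus every subfamily covers at least as many nodes as it has groups. This proves Eq. 5, and Hall's marriage theorem supplies the distinct seed nodes. ∎

## C COMPARISON WITH THE WARD GUARANTEE

Write $C=C_{\mathcal R}(S)$ and $\chi=\chi_{\mathcal R}(S)$. The hypothesis of Theorem 11 of Anonymous (2027) is

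$$1-\Big[\sqrt{\eta_\star(1-\chi)}-\sqrt{(1-\eta_\star)\chi}\Big]_+^2<\Big[\sqrt{\kappa C}-\sqrt{(1-\kappa)(1-C)}\Big]_+^2,$$

where $\eta_\star,\kappa\in(0,1]$. The left side is at least $\chi$ and the right side is at most $\kappa$, so $\chi<\kappa$. Positivity of the right side gives $1-C<\kappa$.

Suppose that every augmented degree equals $d$ and that $|S|=s\le N/2$. For any boundary edge $\{i,j\}$, the definition of $\kappa$ in that paper gives

$$\frac1\kappa\ge\tau sd\Big(1-\frac sN\Big)R_{ij},\qquad R_{ij}=\frac1d(e_i-e_j)^\top(\mathbf L+\tau I)^{-1}(e_i-e_j)\ge\frac{2}{(2+\tau)d},$$

where $\mathbf L$ is the normalized Laplacian. Hence $\kappa\le\Gamma/s$, which proves Eq. 2. ∎
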